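# Exact Abstraction for Opacity and Anonymity with Shared Unobservable Events: Verdict Equivalence Is Undecidable, Counterexample Equivalence Is 2-EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental verification replaces a component of a modular system by an abstraction that must be valid in every environment. This paper determines when such validity can be decided for current-state opacity and current-state anonymity. Components are finite transition systems under synchronous composition, and a composed state is secret if one of its parts is secret. The weakest possible requirement is that the abstraction gives the same verdict in every environment. This is shown to be decidable if and only if the interface contains no unobservable event. With one such event, it is undecidable even whether two local observable events of a deterministic component may be identified. A stronger requirement is that the abstraction also gives the same counterexamples, projected on the environment. This is shown to be decidable for arbitrary components and interfaces, since each direction can be tested in a single environment of exponential size. The problem is 2-EXPSPACE-complete for every interface with an unobservable event. A smallest counterexample preserving abstraction is therefore computable. For opacity with a shared unobservable event, a smallest verdict preserving abstraction cannot even be approximated.

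## 1 Introduction

Large discrete event systems are built from components, and the components often communicate in ways that an intruder cannot see. What one component displays may then reveal a secret of another. A security analysis that simplifies one component at a time must retain the information that matters for this effect. The subject of this paper is what that information is, and whether an algorithm can tell that it has been retained.

**Opacity and anonymity.** Current-state opacity (CSO) holds when no observation proves that the system is in a secret state (Saboori and Hadjicostis 2007; Bryans et al. 2008). Current-state anonymity (CSA) holds when no observation determines the state (Wu et al. 2014). A recent overview is given by Yin (2026). For modular systems, opacity verification is EXPSPACE-complete, and it drops to PSPACE when all shared events are observable (Masopust and Yin 2019).

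**Modularity and abstraction.** Incremental, or compositional, verification alternates between synchronizing components and abstracting the result (Flordal and Malik 2009). It was applied to opacity by Noori-Hosseini et al. (2018) and Mohajerani and Lafortune (2019). The latter work treats all unobservable events as local. Observers can then be generated for each component separately, after which local observable events can be hidden.

**Shared unobservable events.** Noori-Hosseini et al. (2018) also allow unobservable events to be shared. Their procedure protects the states at both ends of unobservable transitions, and it excludes choices that later become nondeterministic. In their Section 6.2 they give an example where abstraction works, but fails once a local observable event $c$ is renamed to another one, $b$. They point out the difficulty of saying exactly when abstraction rules are correct in this situation. The present paper answers that question.

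**Coarsest abstractions.** The exact notion of a correct abstraction is obtained by testing a component in all environments (De Nicola and Hennessy 1984; van Glabbeek 2010). For nonblocking this gives conflict equivalence (Malik et al. 2006), which is decidable (Ware and Malik 2014) and underlies the abstraction rules for that property. Secrecy preserving refinement has been studied by Santen et al. (2002), Alur et al. (2006) and Morgan (2009). To our knowledge, the counterpart of conflict equivalence for opacity or anonymity with shared unobservable events has not been analyzed, and its decidability has not been settled.

**Related techniques.** The criterion in Theorem 1(iii) compares sets of behaviors that the intruder considers possible, as Morgan's refinement order does for sequential programs. The undecidability proof uses an effect known from opacity enforcement, where removing one behavior exposes another (Dubreil et al. 2010). A different abstraction condition, observation consistency in hierarchical control, is shown undecidable by Miao et al. (2026) using rational relations. Our complexity bound uses the nested counters of Stockmeyer (1974). Closely related bounds for quantified automata are given by Kuske (2009) and Haase and Piórkowski (2023).

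**Main contributions.** Two components are *verdict equivalent* if they are safe in the same environments. They are *counterexample equivalent* if, in each environment, the same strings of the environment take part in violations. For finite systems, with the union rule for secret states, the contributions are:

1. an exact test for counterexample equivalence by universal contexts, with no restriction on nondeterminism, cycles or shared unobservable events;
2. undecidability of verdict equivalence as soon as the interface has one unobservable event;
3. 2-EXPSPACE-completeness of counterexample equivalence for the same interfaces.

All three hold for both CSO and CSA. Both lower bounds hold for the very question raised by the example above, whether $c$ may be renamed to $b$.

| Interface | Verdict equivalence | Counterexample equivalence |
|---|---|---|
| no unobservable event | decidable | decidable |
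| at least one unobservable event | $\Pi^0_1$-complete | 2-EXPSPACE-complete |

Sections 2 and 3 give preliminaries and the problem statement. Observable interfaces are treated in Section 4, and universal contexts are constructed in Section 5. Section 6 develops an encoding that is used for undecidability in Section 7 and for complexity in Section 8. Section 9 concludes.

## 2 Preliminaries

A *transition system* $G=\langle X,\Sigma,T,I,X_S\rangle$ has a finite state set $X$, a finite alphabet $\Sigma$, transitions $T\subseteq X\times(\Sigma\cup\{\varepsilon\})\times X$, initial states $I$ and secret states $X_S$. We write $X_G$ and $\Sigma_G$ when needed. The set of states reached from $Y\subseteq X$ by the word $s$, with $\varepsilon$ transitions allowed anywhere, is $\delta_G(Y,s)$. Put $\delta_G(s)=\delta_G(I,s)$ and $\mathcal L(G)=\{s\mid\delta_G(s)\neq\varnothing\}$.

Each event is either observable or unobservable, in the same way in all systems. The natural projection of $s$ on an alphabet $\Omega$ is $s|_\Omega$, and its projection on the observable events is $P(s)$.

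**Estimates and safety.** The *estimate* after an observation $w$ is
$$E_G(w)=\bigcup\{\delta_G(s)\mid P(s)=w\}.$$
The nonempty estimates are the states of the observer $\mathcal O(G)$. A set $Y$ of states is *non-safe* for CSO if $\varnothing\ne Y\subseteq X_S$, and for CSA if $|Y|=1$. The system is *safe* if none of its estimates is non-safe.

Statements that do not name a property hold for each of the two. In particular, a nonempty subset of a non-safe set is non-safe, and a set containing two different non-secret states is never non-safe.

**Synchronous composition.** In $G\parallel R$, common events are synchronized and all other transitions are interleaved. Hence
$$\delta_{G\parallel R}(s)=\delta_G(s|_{\Sigma_G})\times\delta_R(s|_{\Sigma_R}).\tag{1}$$
As in Noori-Hosseini et al. (2018), a state $(p,r)$ is secret if $p$ or $r$ is secret.

**Components and contexts.** An *interface* is a finite alphabet $\Gamma$, with observable part $\Gamma_o$ and unobservable part $\Gamma_u$. A *component* over $\Gamma$ is a transition system $G$ with alphabet $\Gamma\mathbin{\dot\cup}\Lambda_G$, where the *local events* in $\Lambda_G$ are observable. Local unobservable events are represented by $\varepsilon$.

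A *context* is a transition system $R$ whose alphabet contains $\Gamma$ but no local event of the components being compared. It may have secret states, as well as observable and unobservable events of its own. These events can be renamed freely.

## 3 Problem statement

### 3.1 Two notions of correct abstraction

**Definition 1 (Verdict and counterexample equivalence).** For a component $G$ and a context $R$, let
$$C(G,R)=\{\,s|_{\Sigma_R}\mid s\in\mathcal L(G\parallel R),\ E_{G\parallel R}(P(s))\text{ is non-safe}\,\}.$$
For components $G$ and $H$ over the same interface, write

- $G\preceq H$ if $C(G,R)\ne\varnothing$ implies $C(H,R)\neq\varnothing$, for every context $R$;
- $G\sqsubseteq H$ if $C(G,R)\subseteq C(H,R)$, for every context $R$.

*Verdict equivalence* $G\approx H$ means that $\preceq$ holds in both directions. *Counterexample equivalence* $G\equiv H$ means that $\sqsubseteq$ holds in both directions. □

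The system $G\parallel R$ is safe exactly when $C(G,R)=\varnothing$, so $\equiv$ implies $\approx$. Under $\equiv$, a counterexample found after abstraction can be turned into a real one without changing the string executed by the rest of the system. Equivalently, the verdict is preserved even when safety is only required along selected strings of the context. Neither relation asks for any correspondence between the local events of $G$ and $H$.

**Proposition 1 (Congruence).** Let $K$ be a context for $G$ and $H$, and let $\Gamma'\subseteq\Sigma_K$. Regard $G\parallel K$ and $H\parallel K$ as components over $\Gamma'$, replacing the unobservable events outside $\Gamma'$ by $\varepsilon$. Then $G\sqsubseteq H$ implies $G\parallel K\sqsubseteq H\parallel K$, and likewise for $\preceq$.

*Proof:* Let $R$ be a context over $\Gamma'$, renamed so that $\Sigma_R\cap\Sigma_K=\Gamma'$. Then $K\parallel R$ is a context over $\Gamma$. Associativity gives $C(G\parallel K,R)=C(G,K\parallel R)|_{\Sigma_R}$, and the same holds for $H$. □

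The context with one non-secret state and self-loops on $\Gamma$ shows that $\approx$ preserves safety. By its definition, $\approx$ is thus the coarsest congruence that does so.

### 3.2 The renaming problem

For local events $b$ and $c$, let $G_{c\to b}$ be $G$ with $c$ renamed to $b$. Once both events are hidden, the two systems are identical. A method that hides them can therefore be correct for both systems only if $G\approx G_{c\to b}$. The *renaming problem* for an equivalence asks whether it relates $G$ and $G_{c\to b}$.

A local event reveals something about which shared unobservable events have occurred. The next example shows that it also reveals when they occurred.

**Example 1.** Let $\Gamma=\{u\}$ with $u$ unobservable, and let $a$ and $\kappa$ be observable. Consider the following systems with initial state $0$.
$$\begin{aligned}
G&:\quad 0\xrightarrow{u}1\xrightarrow{a}2\xrightarrow{u}3,\qquad 1\xrightarrow{u}3,\\
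H&:\quad 0\xrightarrow{u}1\xrightarrow{u}2\xrightarrow{a}3,\qquad 1\xrightarrow{a}3,\\
R&:\quad 0\xrightarrow{u}1\xrightarrow{u}2\xrightarrow{\kappa}4,\qquad 1\xrightarrow{\kappa}3.
\end{aligned}$$
The only secret state is state $3$ of $R$. In both components, the observation $\varepsilon$ is consistent with the interface strings $\varepsilon,u,uu$, and the observation $a$ with $u,uu$. Nevertheless, $\kappa a$ reveals the secret in $G\parallel R$. The system $H\parallel R$ is opaque, since each of its observations that contains $\kappa$ is consistent with state $4$ of $R$. □

## 4 Abstraction without shared unobservable events

For a component or context $K$, define the effectively regular languages
$$L_K=\mathcal L(K)|_\Gamma,\qquad B_K=\{w|_\Gamma\mid E_K(w)\text{ is non-safe}\}.$$

**Proposition 2 (Observable interfaces).** Let $\Gamma_u=\varnothing$. For CSO,
$$G\preceq H\iff B_G\subseteq B_H\Gamma^*\ \text{ and }\ L_G\subseteq L_H\cup B_H\Gamma^*.$$
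For CSA, $G\preceq H$ if and only if $B_G\subseteq B_H$. Verdict equivalence is thus decidable.

*Proof:* Since no unobservable event is shared,
$$E_{G\parallel R}(w)=E_G(w|_{\Sigma_G})\times E_R(w|_{\Sigma_R})$$
(Noori-Hosseini et al. 2018, Lemma 1). Any two observations of $G$ and $R$ that agree on $\Gamma$ can be merged. Hence $G\parallel R$ violates CSO exactly when $(B_G\cap L_R)\cup(L_G\cap B_R)\ne\varnothing$, and it violates CSA exactly when $B_G\cap B_R\ne\varnothing$. Sufficiency follows because $L_R$ is prefix closed and contains $B_R$.

For necessity, let $R$ be a path labeled by a word $f\in\Gamma^*$. For CSO, take $f\in B_G$ and no secret state to obtain the first inclusion. Take $f\in L_G$ and only the last state secret to obtain the second. For CSA, take $f\in B_G$ and duplicate every state except the last, so that $B_R=\{f\}$. □

## 5 Exact abstraction for systems with shared unobservable events

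In this section the interface is arbitrary.

### 5.1 Views and histories

Example 1 shows that the observable events of a context act as a clock. They are represented by a fresh observable event $\#$, called a *tick*.

A *view* of $G$ is a word over $\Gamma_o\cup\Lambda_G\cup\{\#\}$, and a *history* is a word over $\Gamma\cup\{\#\}$. The *frame* of either is its projection on $\Gamma_o\cup\{\#\}$. For a view $x$ and a history $h$, put
$$G(x,h)=\bigcup\{\delta_G(s|_{\Sigma_G})\mid s\in(\Sigma_G\cup\{\#\})^*,\ P(s)=x,\ s|_{\Gamma\cup\{\#\}}=h\}.$$
This set is empty unless $x$ and $h$ have the same frame.

For a context $R$, let $\theta$ be the morphism that maps the observable events in $\Sigma_R\setminus\Gamma$ to $\#$, erases the unobservable ones, and fixes all other events. Put
$$R(z,h)=\bigcup\{\delta_R(t)\mid P(t)=z,\ \theta(t)=h\}.$$

**Lemma 1 (Decomposition of estimates).** A string $t\in\mathcal L(R)$ belongs to $C(G,R)$ if and only if there is a view $x$ such that $G(x,\theta(t))\ne\varnothing$ and
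$$\bigcup_h G(x,h)\times R(P(t),h)\tag{2}$$
is non-safe. Such a view is called a *witness* for $t$ in $G$.

*Proof:* Map a word $s$ over $\Sigma_G\cup\Sigma_R$ to the pair $(\theta(s),s|_{\Sigma_R})$. Every pair $(s',t')$ with $s'|_{\Gamma\cup\{\#\}}=\theta(t')$ is obtained, by inserting the local events of $s'$ at the corresponding places in $t'$. The map commutes with $P$, and it is injective on words of observable events.

Fix an observation $w$, and let $x=\theta(w)$ and $z=w|_{\Sigma_R}$. Then $P(s)=w$ exactly when $P(\theta(s))=x$ and $P(s|_{\Sigma_R})=z$. By (1),
$$E_{G\parallel R}(w)=\bigcup_hG(x,h)\times R(z,h).$$
Likewise, $t\in\mathcal L(R)$ is the projection of a string of $G\parallel R$ with observation $w$ exactly when $P(t)=z$ and $G(x,\theta(t))\neq\varnothing$. Finally, whenever $G(x,\theta(t))\neq\varnothing$, the pair $(x,P(t))$ comes from some $w$. □

A view is *padded* if each of its local events is directly preceded by a tick.

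**Lemma 2 (Padding).** To establish $G\sqsubseteq H$, it suffices to prove $t\in C(H,R)$ for all contexts $R$ and all $t\in C(G,R)$ such that $\theta(t)$ ends with $\#$ and $t$ has a witness $x\#$ in $G$ with $x$ padded.

*Proof:* Given $R$, let $R^+$ have additional self-loops at all states, labeled by a fresh observable event $\kappa$. Inserting or erasing $\kappa$ changes neither reached states nor estimates.

Let $s$ be a string of $G\parallel R$ with a non-safe estimate. Insert $\kappa$ directly before every local event of $G$ and at the end. The projection $t^+$ of the new string on $\Sigma_{R^+}$ has the stated form. If $t^+\in C(H,R^+)$, then erasing $\kappa$ gives $s|_{\Sigma_R}\in C(H,R)$. □

Padding is the reason for decidability. The local events of $G$ and $H$ occur at unrelated times, but those of $G$ can now be attached to ticks, which both components have in common.

### 5.2 The universal context

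Introduce fresh observable events $\#_\alpha$ for $\alpha\in\Lambda_G\cup\{\varepsilon\}$, and let $\Delta$ consist of these and $\Gamma$. Consider a padded view $x$ and a history $h$ with the same frame. The word $\langle x,h\rangle\in\Delta^*$ is obtained from $h$ by replacing its $i$-th tick with $\#_a$ if the $i$-th tick of $x$ is directly followed by the local event $a$, and with $\#_\varepsilon$ otherwise.

This is a bijection between such pairs and $\Delta^*$. The observation $\hat x=P(\langle x,h\rangle)$ depends only on $x$, and it determines $x$.

**Lemma 3 (Tracker).** One can construct a complete deterministic automaton $Z_G$ over $\Delta$, with at most $2^{|X_G|(|\Lambda_G|+1)}$ states labeled by subsets of $X_G$, such that the state reached by $\langle x,h\rangle$ has label $G(x,h)$.

*Proof:* Take a nondeterministic automaton with states $(p,\alpha)$, where $\alpha\in\Lambda_G\cup\{\varepsilon\}$ is a local event that has been announced but not yet executed. The initial states are $(p,\varepsilon)$ with $p\in I$. The transitions are
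$$\begin{aligned}
(p,\varepsilon)&\xrightarrow{\#_\alpha}(p,\alpha),\\
(p,a)&\xrightarrow{\varepsilon}(p',\varepsilon)&&\text{if }p\xrightarrow{a}p',\ a\in\Lambda_G,\\
(p,\varepsilon)&\xrightarrow{\sigma}(p',\varepsilon)&&\text{if }p\xrightarrow{\sigma}p',\ \sigma\in\Gamma_o,\\
(p,\alpha)&\xrightarrow{\sigma}(p',\alpha)&&\text{if }p\xrightarrow{\sigma}p',\ \sigma\in\Gamma_u\cup\{\varepsilon\}.
\end{aligned}$$
On a path that ends in $(p,\varepsilon)$, each announced event is executed after its tick and before the next frame event. No other local event is executed. Hence $\langle x,h\rangle$ leads to $(p,\varepsilon)$ exactly when $p\in G(x,h)$. Apply the subset construction, keeping the empty set, and give a subset $Y$ the label $\{p\mid(p,\varepsilon)\in Y\}$. □

**Definition 2 (Universal context $U_G$ and test language $M_G$).** For CSO, $U_G$ is $Z_G$, where a state is secret exactly when its label contains a non-secret state of $G$. Furthermore,
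$$M_G=\{\langle x,v\rangle\mid G(x,v)\ne\varnothing\}.$$

For CSA, $U_G$ is $Z_G$ extended as follows. Add two states $q,q'$ with self-loops on $\Gamma_u$. For each $p\in X_G$, add a state $q_p$, a fresh observable event $!_p$, and these transitions:

- $!_p$ leads from states with label $\{p\}$ to $q_p$, and from states with label $\varnothing$ to both $q$ and $q'$;
- $u\in\Gamma_u$ leads from $q_p$ to $q_p$ if $\delta_G(\{p\},u)=\{p\}$, and to both $q$ and $q'$ if $\delta_G(\{p\},u)=\varnothing$.

In this case $M_G=\{\langle x,v\rangle\,!_p\mid p\in X_G,\ G(x,v)=\{p\}\}$. □

For a view $x$, let $N_G(x)$ be the set of histories $h$ such that $G(x,h)$ contains a non-secret state.

**Theorem 1 (One context suffices).** For components $G$ and $H$ over any interface, the following are equivalent.

(i) $G\sqsubseteq H$.

(ii) $M_G\subseteq C(H,U_G)$.

For CSO, they are also equivalent to the following.

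(iii) For every padded view $x$ of $G$ and every history $v$ with $G(x,v)\ne\varnothing$, there is a view $y$ of $H$ with $H(y,v)\neq\varnothing$ and $N_H(y)\subseteq N_G(x)$.

*Proof for CSO:* If $h$ has the frame of the padded view $x$, then $U_G(\hat x,h)$ consists of one state. This state is secret exactly when $h\in N_G(x)$.

(i)⇒(ii). Let $G(x,v)\ne\varnothing$. The set $\bigcup_hG(x,h)\times U_G(\hat x,h)$ is nonempty. All its pairs are secret, because a non-secret first entry makes the second entry secret. Thus $x$ is a witness for $\langle x,v\rangle$, and $M_G\subseteq C(G,U_G)\subseteq C(H,U_G)$.

(ii)⇒(iii). Let $y$ be a witness for $\langle x,v\rangle$ in $H$. Then $H(y,v)\neq\varnothing$, so $x$ and $y$ have the same frame. For $h\in N_H(y)$, all pairs in $H(y,h)\times U_G(\hat x,h)$ are secret. The state in $U_G(\hat x,h)$ must therefore be secret, which means that $h\in N_G(x)$.

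(iii)⇒(i). By Lemma 2, consider $t\in C(G,R)$ with a padded witness $x$. Put $v=\theta(t)$ and $z=P(t)$, and choose $y$ by (iii). The set $\bigcup_hH(y,h)\times R(z,h)$ is nonempty, as $h=v$ shows. Suppose that its term for some $h$ contains a non-secret pair. Then $h\in N_H(y)\subseteq N_G(x)$, and $R(z,h)$ contains a non-secret state. So (2) contains a non-secret pair, a contradiction. Hence $y$ is a witness for $t$ in $H$.

*Proof for CSA:* Let $x$ be padded and put $z_p=\hat x\,!_p$. A history with the frame of $x\#$ has the form $h=h'\#e$ with $e\in\Gamma_u^*$, and $G(x\#,h)=\delta_G(G(x,h'),e)$. Induction on $e$ gives
$$U_G(z_p,h)\neq\varnothing\iff G(x\#,h'\#e')\subseteq\{p\}\text{ for all prefixes }e'\text{ of }e,\tag{3}$$
and when this holds,
$$U_G(z_p,h)=\begin{cases}\{q_p\}&\text{if }G(x\#,h)=\{p\},\\ \{q,q'\}&\text{if }G(x\#,h)=\varnothing.\end{cases}\tag{4}$$

(i)⇒(ii). Let $G(x,v)=\{p\}$. By (3) and (4), $\bigcup_hG(x\#,h)\times U_G(z_p,h)=\{(p,q_p)\}$. So $x\#$ is a witness for $\langle x,v\rangle\,!_p$, and again $M_G\subseteq C(G,U_G)\subseteq C(H,U_G)$.

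(ii)⇒(i). Take $R$, $t$ and $x\#$ as in Lemma 2. Write $\theta(t)=v\#$, $z=P(t)$ and
$$\bigcup_hG(x\#,h)\times R(z,h)=\{(p,r)\}.\tag{5}$$
The term for $v\#$ is nonempty, so $G(x,v)=G(x\#,v\#)=\{p\}$. By (ii), $\langle x,v\rangle\,!_p$ has a witness $y$ in $H$. Thus $H(y,v\#)\ne\varnothing$, and for some state $p'$,
$$\bigcup_hH(y,h)\times U_G(z_p,h)=\{(p',q_p)\}.\tag{6}$$

Consider any $h=h'\#e$ for which both $H(y,h)$ and $R(z,h)$ are nonempty. Cutting off an unobservable suffix of a string of $R$ shows that $R(z,h'\#e')\ne\varnothing$ for every prefix $e'$ of $e$. By (5), the right side of (3) holds, so $U_G(z_p,h)\ne\varnothing$. Now (6) gives $H(y,h)=\{p'\}$ and $U_G(z_p,h)=\{q_p\}$. Then (4) gives $G(x\#,h)=\{p\}$, and (5) gives $R(z,h)=\{r\}$.

The history $v\#$ is one such $h$. Hence $\bigcup_hH(y,h)\times R(z,h)=\{(p',r)\}$, and $y$ is a witness for $t$ in $H$. □

The choice $y=x$ in (iii) covers every abstraction that preserves the generated language and the language leading to non-secret states. This includes partial observer generation and the opaque observation equivalence of Mohajerani and Lafortune (2019). In general, $y$ depends on the history $v$, as in the following example.

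**Example 2.** Consider CSO and the unobservable interface $\{u_1,u_2,u_3\}$. Let $G$ have initial state $0$, no secret states, and transitions $0\xrightarrow{u_i}i$. State $4$ is reached by the local event $a$ from $1,2,3$, by $b$ from $1,2$, and by $c$ from $2,3$.

Deleting all $a$ transitions gives a counterexample equivalent component. In (iii), replace $a$ by $b$ if $v$ contains $u_1$ or $u_2$, and by $c$ otherwise. For the converse direction, take $y=x$.

In contrast, $G\not\approx G_{c\to b}$. They are separated by a context that moves from a non-secret initial state to a secret state on $u_1$ and $u_2$, and to a non-secret state on $u_3$. □

### 5.3 Decision procedure and optimal abstraction

**Corollary 1 (Decidability and canonical abstraction).** For every interface, $\sqsubseteq$ and $\equiv$ are in 2-EXPSPACE. There is a computable map $G\mapsto G^{\mathcal A}$ such that $G^{\mathcal A}$ has the fewest states among all components counterexample equivalent to $G$, and $G^{\mathcal A}=H^{\mathcal A}$ if and only if $G\equiv H$.

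*Proof:* The system $K=H\parallel U_G$ has exponential size. Form $K\parallel\mathcal O(K)$, accept when the observer state is non-safe, and replace the events in $\Lambda_H$ by $\varepsilon$. This automaton has doubly exponential size and accepts $C(H,U_G)$. The language $M_G$ has an automaton of exponential size. Inclusion of nondeterministic automata is decidable in polynomial space, so Theorem 1(ii) can be tested in doubly exponential space.

Suppose that two local events have the same transition relation. Substituting one for the other in a string changes neither its estimate nor its projection on the context. One of them can therefore be deleted. Up to such deletions and renaming, there are finitely many components with any given number of states. List them in a fixed order of increasing size, and let $G^{\mathcal A}$ be the first one equivalent to $G$. □

By Proposition 1, with fresh names for the local events of each abstraction,
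$$G_1\parallel G_2\equiv\big(G_1^{\mathcal A}\parallel G_2^{\mathcal A}\big)^{\mathcal A}.$$
Here each interface consists of the events shared with the remaining system. No structural assumption on $G_1$ or $G_2$ is needed.

## 6 Encoding words by one shared unobservable event

From now on $\Gamma$ contains an unobservable event $u$. No other interface event labels a transition. A component and a context can then agree only on a count of $u$ events. This section shows that they can still be made to share an arbitrary hidden word.

**Round systems.** Fix an alphabet $V$ of local events and a *hidden alphabet* $D=\{1,\dots,m\}$, and put $N=2m+2$. For $g\in V^k$ and $d\in D^k$, let
$$\mathrm{code}(g,d)=\prod_{i=1}^k u^{2d_i}\,g_i\,u^{N-2d_i}.$$
Each factor is a *round*.

A *round system* $W$ is obtained from a finite automaton over $V\times D$ by replacing each transition labeled $(g_i,d_i)$ with a path labeled by the corresponding round. Non-initial states of the automaton may also have transitions, labeled by further local *end events*, to two terminal states $f_s$ and $f_n$. Only $f_s$ is secret. For an end event $e$, put
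$$W(g,e,d)=\delta_W(\mathrm{code}(g,d)\,e)\subseteq\{f_s,f_n\}.$$
The system is *admissible* if $\bigcup_dW(g,e,d)\neq\{f_s\}$ for all $g$ and $e$.

We specify round systems by these sets, for $k\ge1$. This is possible whenever each language $\{(g,d)\mid f\in W(g,e,d)\}$ is regular. The size of $W$ is polynomial in the sizes of the alphabets and of nondeterministic automata for these languages. If every set $W(g,e,d)$ has at most one element, $W$ can be made deterministic, by starting from a complete deterministic automaton and letting paths share common prefixes.

For a map $\rho$ from $D^k$ to sets of context states, and $g\in V^k$, define the *cell*
$$W_\rho(g,e)=\bigcup_{d\in D^k}W(g,e,d)\times\rho(d).$$

**Lemma 4 (Arbitrary contexts).** Let $W$ and $W'$ be round systems over the same $V$ and $D$. Let $s\in\mathcal L(W\parallel R)$ satisfy $s|_{\Sigma_W}=\mathrm{code}(g,d)\,e$ with $g\in V^k$. There is a map $\rho$ on $D^k$, with $\rho(d)\ne\varnothing$, such that:

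(a) the estimate after $P(s)$ is $W_\rho(g,e)$;

(b) if a cell $W'_\rho(g',e')$ is non-safe, then $W'\parallel R$ is not safe;

(c) if in addition $W'(g',e',d)\neq\varnothing$, then $s|_{\Sigma_R}\in C(W',R)$.

*Proof:* Let $\rho(d')$ be the union of the sets $\delta_R(s'|_{\Sigma_R})$ over all words $s'$, generated or not, with $P(s')=P(s)$ and $s'|_{\Sigma_W}=\mathrm{code}(g,d')\,e$. The word $s$ shows that $\rho(d)\ne\varnothing$.

In these words, replace the $i$-th event from $V$ by $g'_i$ and the end event by $e'$. The projections on $\Sigma_R$ do not change. The resulting words have a common observation $w'$, and they are exactly the words with this observation whose component part is $\mathrm{code}(g',d')\,e'$. Every string of $W'\parallel R$ with observation $w'$ has this form for some $d'$. By (1), the estimate after $w'$ is $W'_\rho(g',e')$. This gives (b), and (a) as a special case. For (c), apply the replacement to $s$ itself. □

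Conversely, maps $\rho$ can be realized by contexts. The context guesses the position of each $g_i$ and brackets it with two observable events. It cannot force $g_i$ to fall inside the bracket. It can, however, make every observation harmless in which this fails.

**Lemma 5 (Test contexts).** Let $r_s$ be a secret state and $r,r'$ non-secret states. For every $k\geq1$ and every map $\rho$ from $D^k$ to subsets of $\{r_s,r,r'\}$, there is a context $R_\rho$ with the following property. For each admissible round system $W$, the system $W\parallel R_\rho$ is safe if and only if no cell $W_\rho(g,e)$ is non-safe.

*Proof:* Let $\kappa$ be a fresh observable event, and consider the words
$$\prod_{i=1}^k u^{o_i}\,\kappa\kappa\,u^{N-o_i},\qquad o\in\{1,\dots,N-1\}^k.$$
Form the prefix tree of these words without their last $u$. The context consists of two disjoint non-secret copies of this tree, both roots being initial, and the terminal states $r_s,r,r'$. From either copy, the last $u$ leads to the states in $\rho(d)$ if $o=2d$. It leads to both $r$ and $r'$ if some $o_i$ is odd.

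Let $s\in\mathcal L(W\parallel R_\rho)$ and $w=P(s)$. Suppose first that $w$ has no end event. Only an end event can follow the $kN$-th $u$. Deleting the trailing $u$ events of $s$ therefore leaves fewer than $kN$ of them. The estimate then contains a non-secret state of $W$ paired with both copies of a tree node, so it is not non-safe.

Suppose next that $w$ has an end event $e$ after $k'$ rounds, with local word $g$. Then $s$ contains exactly $k'N$ events $u$, so $k'\le k$. Both $g_i$ and the $i$-th pair $\kappa\kappa$ occur after the first and before the last $u$ of round $i$. Hence $w=w_1\cdots w_{k'}e$, where each $w_i$ is one of
$$g_i\kappa\kappa,\qquad\kappa g_i\kappa,\qquad\kappa\kappa g_i.$$
Positions $2d_i$ and $o_i$ can produce these three words exactly when $2d_i\le o_i$, $2d_i=o_i$ and $2d_i\geq o_i$, respectively. By admissibility, choose $d$ with $f_n\in W(g,e,d)$. There are three cases.

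1. If $k'<k$, take $o_i=2d_i$ for $i\le k'$. The estimate contains $f_n$ paired with both copies of a tree node.
2. If $k'=k$ and some $w_j\ne\kappa g_j\kappa$, take $o_j=2d_j\pm1$ with the sign that fits $w_j$, and $o_i=2d_i$ for $i\ne j$. The estimate contains $(f_n,r)$ and $(f_n,r')$.
3. If $k'=k$ and all $w_i=\kappa g_i\kappa$, every string with observation $w$ and hidden word $d'$ has $o=2d'$. The estimate is $W_\rho(g,e)$.

Only the third case can give a non-safe estimate, and every nonempty cell occurs in it. □

## 7 Undecidability of verdict equivalence

A finite automaton over $D\times D$ that accepts a symmetric and irreflexive relation defines an undirected graph on $D^k$ for each $k\geq1$.

**Lemma 6 (Connectivity).** For some fixed alphabet $D$ with $|D|\geq2$, it is $\Pi^0_1$-hard to decide whether all these graphs are connected.

*Proof:* Fix a deterministic Turing machine with a $\Sigma^0_1$-complete halting problem. Its tape is one-way infinite, it never moves off the left end, and its initial state is not halting. A letter of $D$ consists of a tape symbol, possibly carrying a machine state, and a bit. A word in $D^k$ is thus a pair $(\gamma,j)$ of a tape word and a binary number $0\le j<2^k$. Let $d^0$ be the blank tape word with no state, paired with $0$.

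Given a nonempty input, define $F(\gamma,j)$ for $(\gamma,j)\ne d^0$ as follows.

1. If $\gamma$ is a non-halting configuration whose successor $\gamma'$ fits in $k$ cells, and $j<2^k-1$, the value is $(\gamma',j+1)$.
2. If $\gamma$ is a halting configuration and the input fits in $k$ cells, the value is the initial configuration paired with $0$.
3. Otherwise the value is $d^0$.

Join each $d\neq d^0$ to $F(d)$ by an undirected edge. This relation is irreflexive and effectively regular.

If $F$ has no cycle on $D^k$, every orbit reaches $d^0$, and the graph is connected. If $F$ has a cycle, the words whose orbits avoid $d^0$ form a nonempty set that no edge leaves, and the graph is disconnected.

Rule 1 increases $j$, so a cycle must use rule 2. It then contains a computation from the initial configuration to a halting one. Conversely, a halting computation gives a cycle for all large $k$. Hence all graphs are connected exactly when the machine does not halt on the input. □

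**Theorem 2 (Undecidability).** For both CSO and CSA, verdict equivalence over an interface $\Gamma$ is decidable if and only if $\Gamma_u=\varnothing$. If $\Gamma_u\ne\varnothing$, it is $\Pi^0_1$-complete, and so is its renaming problem for deterministic components.

*Proof:* The decidable case is Proposition 2. Membership in $\Pi^0_1$ follows by enumerating contexts.

For hardness, take graphs as in Lemma 6. Let $V=D\times D$, so that $g\in V^k$ is a pair of hidden words, and number the letters so that $d^0=1^k$. Define a deterministic round system $W$ with end events $a,b,c$.

- If $g=(d,d')$ is an edge, then $W(g,a,d)=\{f_s\}$ and $W(g,a,d')=\{f_n\}$. All other values for $a$ are empty.
- $W(g,b,d^0)=\{f_n\}$, and $W(g,b,d)=\{f_s\}$ for $d\ne d^0$.
- $W(g,c,d^0)=\{f_s\}$, and $W(g,c,d)=\{f_n\}$ for $d\ne d^0$.

Put $W'=W_{c\to b}$, so that $W'(g,b,d)=\{f_s,f_n\}$ for all $d$. Both systems are admissible. They have the same $a$-cells, which for an edge $(d,d')$ are
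$$\big(\{f_s\}\times\rho(d)\big)\cup\big(\{f_n\}\times\rho(d')\big).\tag{7}$$
We show that $W\approx W'$ if and only if all graphs are connected.

*Some graph is disconnected.* Choose a connected component that does not contain $d^0$. Let $\rho(d)=\{r\}$ on this component and $\rho(d)=\varnothing$ elsewhere. Then $W_\rho(g,b)=\{(f_s,r)\}$ is non-safe. Every cell of $W'$ is either empty or equal to $\{(f_s,r),(f_n,r)\}$, which is non-safe for neither property. By Lemma 5, $R_\rho$ separates $W$ and $W'$.

*All graphs are connected.* We claim that, for any $\rho$, if some cell of $W$ or $W'$ is non-safe, then some $a$-cell is non-safe.

For CSO, call $\rho$ *harmless* if either all sets $\rho(d)$ are empty or all contain a non-secret state. If $\rho$ is harmless, admissibility implies that no cell is non-safe. If it is not harmless, there is an edge $(d,d')$ such that $\rho(d)\ne\varnothing$ and $\rho(d')$ has no non-secret state. Indeed, suppose that no such edge exists, and start at a vertex where $\rho$ is nonempty. Then $\rho$ contains a non-secret state at every vertex reached by a walk of positive length. These are all vertices, a contradiction. For this edge, (7) is non-safe.

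For CSA, a $b$-cell of $W'$ has even size and is never a singleton. If a $b$-cell or $c$-cell of $W$ is a singleton, then every $\rho(d)$ has at most one element, some of these sets are empty, and some are not. By connectivity, an edge joins the two kinds of vertices. For this edge, (7) is a singleton. This proves the claim.

Now let $R$ be any context. Observations without end events have the same estimates in $W\parallel R$ and $W'\parallel R$. If either system has a non-safe estimate after an end event, Lemma 4(a) and the claim give a non-safe $a$-cell. By Lemma 4(b), neither system is then safe. Hence $W\approx W'$. □

For $\Gamma_u\neq\varnothing$, verdict equivalence is thus not recursively enumerable. No effective system of sound abstraction rules derives all valid replacements, and no computable function bounds the size of a smallest separating context. For opacity, even approximate minimization is impossible.

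**Corollary 2 (No approximately optimal abstraction).** Consider CSO with $\Gamma_u\ne\varnothing$, and let $\varphi:\mathbb N\to\mathbb N$ be any function. No algorithm maps every component $G$ to a verdict equivalent component with at most $\varphi(n)$ states, where $n$ is the least number of states in the class of $G$.

*Proof:* Build the systems of Theorem 2 from complete automata. Let $W^0$ be the system $W$ for the complete graphs. It is one fixed system, since $D$ is fixed.

If some graph is disconnected, the context $R_\rho$ above separates $W'$ from $W^0$. Suppose that all graphs are connected. The two systems generate the same strings without end events, and these reach only non-secret states. Moreover, each system has a non-safe cell exactly when $\rho$ is not harmless. Lemma 4 gives $W'\approx W^0$. Equivalence to $W^0$ is therefore undecidable.

Suppose that the algorithm exists, and let $n_0$ be the least size in the class of $W^0$. Run the algorithm on $W'$. If the output has more than $\varphi(n_0)$ states, then $W'\not\approx W^0$. Otherwise, after deleting duplicate local events and renaming, the output belongs to a fixed finite list. A finite table records which entries are equivalent to $W^0$. This decides equivalence to $W^0$, a contradiction. □

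**Enforcement.** In the setting of Noori-Hosseini et al. (2018, Section 8), the supervisor sees the same events as the intruder and controls only observable events. A supervisor then exists exactly when the system is safe after all controllable transitions have been removed. For components with only uncontrollable events, this removal just turns one context into another. Such components admit supervisors in the same contexts if and only if they are verdict equivalent, so Theorem 2 applies to that question as well.

## 8 Complexity of counterexample equivalence

For a nondeterministic automaton $\mathcal N$ over an alphabet $\Theta^3$, consider the statement
$$\forall k\ge1\ \ \forall\alpha\in\Theta^k\ \ \exists\beta\in\Theta^k\ \ \forall\gamma\in\Theta^k:\quad\mathcal N\text{ accepts }(\alpha,\beta,\gamma).\tag{8}$$
The next lemma is an instance of the standard nested counter technique. A proof is included because this exact form is needed.

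**Lemma 7 (Quantified automata).** Deciding (8) is 2-EXPSPACE-hard.

*Proof:* The following problem is 2-EXPSPACE-complete (Schwarzentruber 2019, Theorem 5). The input is a set of Wang tiles, a seed tile and a number $n$ in unary. The question is whether some rectangle of width $2^{2^n}$ can be tiled with matching colors, a white boundary and the seed in the top left corner.

A *block* consists of a marker, $n$ index bits, an address bit and a carry bit. Numbers are written with the least significant bit first. A *square* is a tile followed by one or more blocks, and a *row* is one or more squares followed by a separator. Let $\Theta$ be the alphabet of these symbols. Consider the following conditions on $\alpha$.

1. It is a nonempty sequence of rows starting with the seed. Horizontal neighbors match, and the boundary is white.
2. The indices in each square are $0,1,\dots,2^n-1$, in this order.
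3. In each square, the first carry bit is $1$, and each later one is the conjunction of the address and carry bits of the preceding block. In each row, the first square has all address bits $0$, and exactly the last square has all address bits $1$.
4. For each block in a square that is not last in its row, the next square has a block with the same index whose address bit is the exclusive or of the address and carry bits of the former block.
5. For any two squares in consecutive rows whose tiles do not match vertically, there are two blocks, one in each square, with equal indices and different address bits.

Under conditions 1–4, the addresses in each row are $0,1,\dots,2^{2^n}-1$. Condition 5 then says that vertical neighbors match. A tiling thus exists exactly when some $\alpha$ satisfies all five conditions.

Conditions 1 and 3 are checked by deterministic automata of polynomial size. Condition 2 is checked by $n+1$ such automata. One checks that in each square the first index is zero and exactly the last index consists of ones. The $j$-th of the others checks that bit $j$ changes between consecutive blocks exactly when all lower bits are $1$.

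For conditions 4 and 5, let the occurrences of the letter $1$ in $\beta$ and $\gamma$ mark positions of $\alpha$. The word $\beta$ marks the one block or the two squares in the premise, and $\gamma$ marks the two blocks to be compared. Each of the following is checked by a deterministic automaton of polynomial size:

- $\beta$ marks an instance of the premise;
- $\gamma$ marks two blocks that satisfy the conclusion for this instance, apart from equality of indices;
- the two blocks marked by $\gamma$ agree in index bit $j$, for a fixed $j\le n$.

For each test of the last two kinds, form the product automaton stating that the premise implies the test. A word $\beta$ marks an instance of at most one of the two premises.

We now have polynomially many deterministic automata of polynomial size. A tiling exists exactly when there is an $\alpha$ such that, for every $\beta$, some $\gamma$ makes all of them accept. Let $\mathcal N$ be the disjoint union of their complements. Then (8) holds exactly when no tiling exists. Since 2-EXPSPACE is closed under complement, the lemma follows. □

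**Theorem 3 (Complexity).** Let $\Gamma_u\ne\varnothing$. For both CSO and CSA, counterexample equivalence of nondeterministic components is 2-EXPSPACE-complete, and so is its renaming problem. Moreover, every relation that contains $\equiv$ and is contained in $\approx$ is 2-EXPSPACE-hard.

*Proof:* The upper bound is Corollary 1. Given $\mathcal N$, we construct $W$ in polynomial time such that $W'=W_{c\to b}$ satisfies $W\equiv W'$ if (8) holds, and $W\not\approx W'$ otherwise. This proves all the lower bounds.

Let $V=\Theta^3$, and identify $D$ with $V\cup\{\star\}$. For $g=(\alpha,\beta,\gamma)\in V^k$ and end events $a_1,a_2,b,c$, put
$$\begin{aligned}
J(g,a_1)&=\{g\},\\
J(g,a_2)&=\{\star^k\}\cup\{(\alpha',\beta',\gamma')\in V^k\mid\beta'=\beta\},\\
J(g,b)&=\{\star^k\}\cup\{(\alpha',\beta',\gamma')\in V^k\mid\alpha'\ne\alpha\text{ or }\mathcal N\text{ accepts }(\alpha',\beta',\gamma')\},\\
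J(g,c)&=D^k.
\end{aligned}$$
Let $W(g,e,d)=\{f_n\}$ if $d\in J(g,e)$, and $\varnothing$ otherwise. The four relations have nondeterministic automata of polynomial size, so $W$ has polynomial size. The system $W'$ has the same sets for $a_1$ and $a_2$, and the set $D^k$ for $b$. Both systems are admissible. The cell that belongs to a set $J$ is $\{f_n\}\times\bigcup_{d\in J}\rho(d)$.

*Statement (8) holds.* We claim that for every set $J$ of either system and every $d\in J$, the other system has a set $J'$ with $d\in J'\subseteq J$. Only the sets $J=J(g,b)$ of $W$ need an argument, since all other sets occur in both systems. If $d\neq\star^k$, take $J'=J(d,a_1)$. If $d=\star^k$, let $\beta^*$ be the word that (8) provides for $\alpha$, and take $J'=J((\alpha,\beta^*,\gamma),a_2)$.

Consider a string $s$ with a non-safe estimate in the composition of either system with a context $R$. If $s$ has no end event, it has the same estimate in the other composition. Otherwise, let $d$ be its hidden word, $J$ its set and $\rho$ the map from Lemma 4. The cell of $J'$ is contained in the cell of $J$. It is nonempty because $\rho(d)\ne\varnothing$, and hence it is non-safe. By Lemma 4(c), $s|_{\Sigma_R}$ is also a counterexample for the other system. Thus $W\equiv W'$.

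*Statement (8) fails.* Let it fail for $k$ and $\alpha$, and choose $g\in V^k$ with first track $\alpha$. Define
$$\rho(d)=\begin{cases}\{r_s\}&\text{if }d=\star^k,\\ \varnothing&\text{if }d\in J(g,b)\setminus\{\star^k\},\\ \{r,r'\}&\text{if }d\notin J(g,b).\end{cases}$$
Then $W_\rho(g,b)=\{(f_n,r_s)\}$ is non-safe.

For every $\beta'$, some triple $(\alpha,\beta',\gamma')$ is rejected by $\mathcal N$, and it lies outside $J(g,b)$. Hence all $a_2$-cells and $b$-cells of $W'$ contain $(f_n,r)$ and $(f_n,r')$. Each $a_1$-cell is empty or contains these two states. No cell of $W'$ is therefore non-safe, and by Lemma 5 the context $R_\rho$ separates $W$ and $W'$. □

By the space hierarchy theorem, these problems are not in EXPSPACE. In the worst case, checking one abstraction step exactly is thus harder than verifying opacity of an entire modular system, which is in EXPSPACE (Masopust and Yin 2019).

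## 9 Conclusions

For current-state opacity and anonymity, a single shared unobservable event makes the coarsest valid abstraction undecidable. The difficulty already arises when two local observable events are identified. This explains why exact conditions for hiding such events have been hard to find: if only the verdict is to be preserved, no algorithm can check them.

When counterexamples are preserved as well, an exact and decidable condition exists for all finite components. It is tested with one universal context in each direction, and it yields a canonical abstraction with the fewest states. With a shared unobservable event, its 2-EXPSPACE complexity cannot be lowered by passing to a coarser sound equivalence. Efficient methods must therefore rely on sufficient rules, and for opacity Theorem 1(iii) gives a criterion against which such rules can be proved.

The results concern the union rule for secret states and the two current-state properties. The corresponding equivalences for delayed notions of opacity and for nonblocking supervisor synthesis are not treated here.

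## References

Alur R, Černý P, Zdancewic S (2006) Preserving secrecy under refinement. In: ICALP 2006, LNCS 4052

Bryans JW, Koutny M, Mazaré L, Ryan PYA (2008) Opacity generalised to transition systems. International Journal of Information Security 7(6)

De Nicola R, Hennessy M (1984) Testing equivalences for processes. Theoretical Computer Science 34

Dubreil J, Darondeau P, Marchand H (2010) Supervisory control for opacity. IEEE Transactions on Automatic Control 55(5)

Flordal H, Malik R (2009) Compositional verification in supervisory control. SIAM Journal on Control and Optimization 48(3)

van Glabbeek R (2010) The coarsest precongruences respecting safety and liveness properties. arXiv:1007.5491

Haase C, Piórkowski R (2023) Universal quantification makes automatic structures hard to decide. arXiv:2306.10432

Kuske D (2009) Theories of automatic structures and their complexity. In: Algebraic Informatics, CAI 2009

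Malik R, Streader D, Reeves S (2006) Conflicts and fair testing. International Journal of Foundations of Computer Science 17(4)

Masopust T, Yin X (2019) Complexity of detectability, opacity and A-diagnosability for modular discrete event systems. Automatica 101. arXiv:1710.02877

Miao S, Komenda J, Masopust T, Ji Y (2026) Supervisory control under partial observation: where observation consistency becomes decidable. arXiv:2609.27899

Mohajerani S, Lafortune S (2019) Transforming opacity verification to nonblocking verification in modular systems. arXiv:1904.06242

Morgan C (2009) The Shadow Knows: refinement and security in sequential programs. Science of Computer Programming 74(8)

Noori-Hosseini M, Lennartson B, Hadjicostis CN (2018) Incremental observer reduction applied to opacity verification and synthesis. arXiv:1812.08083

Saboori A, Hadjicostis CN (2007) Notions of security and opacity in discrete event systems. In: 46th IEEE Conference on Decision and Control

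Santen T, Heisel M, Pfitzmann A (2002) Confidentiality-preserving refinement is compositional – sometimes. In: ESORICS 2002

Schwarzentruber F (2019) The complexity of tiling problems. arXiv:1907.00102

Stockmeyer LJ (1974) The complexity of decision problems in automata theory and logic. PhD thesis, MIT

Ware S, Malik R (2014) An algorithm to test the conflict preorder. Science of Computer Programming 89

Wu YC, Sankararaman KA, Lafortune S (2014) Ensuring privacy in location-based services: an approach based on opacity enforcement. In: WODES 2014

Yin X (2026) Opacity in discrete event systems: a perspective and overview. arXiv:2602.22713
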